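# Rerandomization under arbitrary convex balance criteria with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rerandomization is widely believed to leave the traditional analysis of an experiment conservative. The known justifications use a normal approximation to the covariate imbalance, which can fail when there are many covariates. We give a proof that needs no such approximation. Consider $n$ fixed units, two groups of equal size, and any symmetric convex acceptance region for the difference in covariate means. The usual level $1-\alpha$ confidence interval has noncoverage probability at most $\alpha+Ch^{1/2}(\log n)^2\log^2(e/h)\,\mathbb EN$. Here $h$ is the largest leverage of a unit with respect to the covariates and potential outcomes, $N$ is the number of randomizations drawn, and $C$ is an absolute constant. With leverages of comparable size and $\mathbb EN$ bounded, this permits $n/(\log n)^5$ covariates. Both the error rate and the number of covariates are optimal up to logarithmic factors.

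## 1. A brief history of conservative inference after rerandomization

An experimenter draws a randomization, dislikes its covariate balance, and draws again. The data are later analyzed as if the first draw had been kept. Can the resulting confidence interval be trusted?

Morgan and Rubin (2012), who recount Fisher's endorsement of redrawing, argued that such an analysis errs on the safe side. They proved that the variance falls under the Mahalanobis criterion when the mean differences are normal, and they recommended rerandomizing only by a rule fixed in advance. Practice is less orderly. Criteria vary, are sometimes subjective, and often go unreported [Bruhn and McKenzie (2009)]. The reader of a study therefore needs a guarantee that holds for a whole class of criteria at once.

For a fixed number $k$ of covariates, the central limit theorem supplies one. Li, Ding and Rubin (2018) derived the limit distribution after rerandomization. In the normal limit, conditioning on a symmetric convex set can only shorten the tails of a linear statistic [Anderson (1955); Khatri (1967); Šidák (1967)]. Zhao and Ding (2024) treat criteria based on balance tests in this limit, and Schindl and Branson (2024) treat quadratic forms. For the Mahalanobis criterion, Wang and Li (2022) let $k$ grow like a small power of the sample size $n$.

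Normal approximation over all convex sets has improved steadily [Bentkus (2005); Fang and Koike (2024); Ling (2026); Zhilova (2026)], but this route has a ceiling. Even for independent coin tosses and equal leverages, the approximation can be false once $k\gg n^{2/3}$ (Section 3.1). Results for special shapes, such as rectangles or centered balls, reach further [Chernozhukov, Chetverikov and Kato (2017); Fang and Koike (2024)], but do not cover a general criterion.

We show that conservative inference survives far beyond this ceiling. For groups of equal size, we

- (a) bound the harm that any symmetric convex criterion can do in terms of the largest leverage, with no other dependence on $k$;
- (b) deduce a coverage guarantee when such criteria are unrecorded or are revised between draws;
- (c) show that these results are optimal up to logarithmic factors.

## 2. Convex rerandomization in general

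### 2.1. Procedure

There are $n=2m\ge4$ units, with a fixed $n\times k$ covariate matrix $\mathbf x$ and fixed potential outcomes $y_i(1),y_i(0)$. A complete randomization $\mathbf W$ treats $m$ units chosen uniformly at random. We call a balance criterion *convex* if

$$\varphi(\mathbf x,\mathbf W)=1\{\overline{\mathbf X}_T-\overline{\mathbf X}_C\in K\},\qquad K\subset\mathbb R^k\text{ convex},\quad K=-K .$$

The set $K$ may depend on any fixed quantities, including the potential outcomes. Mahalanobis distance, calipers, tiers [Morgan and Rubin (2015)], positive semidefinite quadratic forms, and intersections of these are all examples. Write $p_a=P(\varphi=1)$.

Let $\tau$ be the average treatment effect and $\hat\tau$ the difference in observed means. With $w_i=2W_i-1$ and $y_i=\{y_i(1)+y_i(0)\}/2$,

$$\hat\tau-\tau=\frac2n\sum_i w_i(y_i-\bar y).$$

Let $\sigma^2>0$ be the variance of $\hat\tau$ under complete randomization, and put $Z=(\hat\tau-\tau)/\sigma$. Let $R^2$ be the squared multiple correlation of $\mathbf y$ with $\mathbf x$. Treatment effects need not be additive.

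The *largest leverage* $h$ is the largest diagonal entry of the orthogonal projection onto the span of the centered columns of $(\mathbf x,\mathbf y(1),\mathbf y(0))$. Define

$$\ell=\log(e/h),\qquad \varepsilon=h^{1/2}(\log n)^2\,\ell^2. \tag{1}$$

If the leverages are of comparable size, then $h=O(k/n)$, and $\varepsilon\to0$ whenever $k\le n/(\log n)^5$.

Throughout, $G$ is an independent standard normal variable, and $C,c$ are positive absolute constants that may change between occurrences. Our error bounds are trivial unless $\varepsilon$ is below a small absolute constant, so their proofs assume that it is.

A complete randomization can be generated by pairing the units at random and tossing a fair coin within each pair. Hoeffding's inequality, applied given the pairs, shows that for every $a\in\mathbb R^n$,

$$P\Big(\Big|\sum_i w_ia_i\Big|>t|a|\Big)\le2e^{-t^2/4}. \tag{2}$$

### 2.2. Precision under any convex criterion

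**Theorem 2.1.** *With groups of equal size, for every convex criterion and every $t>0$,*

$$p_a\,P\big(\sqrt{1-R^2}\,|G|>t\big)-C\varepsilon\ \le\ P(\varphi=1,\ |Z|>t)\ \le\ p_a\,P(|G|>t)+C\varepsilon .$$

The proof is in Section 3.3. When $p_a\gg\varepsilon$, the theorem places the estimation error between the normal laws associated with perfect balance and with no rerandomization.

**Corollary 2.2.** *Under the same conditions, if $p_a>0$,*

$$1-R^2-\frac{C\varepsilon\ell}{p_a}\le\frac{\operatorname{var}(\hat\tau\mid\varphi=1)}{\sigma^2}\le1+\frac{C\varepsilon\ell}{p_a}.$$

*Proof.* By symmetry, $\mathbb E(Z\mid\varphi=1)=0$. In $\mathbb E(Z^2\varphi)=\int_0^\infty2tP(\varphi=1,|Z|>t)\,dt$, apply Theorem 2.1 for $t^2\le4\ell$. The rest of the integral is at most $Ch$ by (2), as are the corresponding normal tail integrals. ∎

Thus, whenever $\varepsilon\ell/p_a\to0$, the percent reduction in variance lies asymptotically between $0$ and $100R^2$. The outcome may in particular be any linear combination of the covariates.

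### 2.3. Analysis by traditional methods

Let $\hat V=(s_T^2+s_C^2)/m$, where $s_T^2$ and $s_C^2$ are the sample variances in the two groups. The traditional interval is $\hat\tau\pm z\hat V^{1/2}$, where $P(|G|>z)=\alpha$.

**Corollary 2.3.** *Draw independent complete randomizations with equal groups, and use either of the following rules.*

*(a) Before each draw, choose a convex criterion, possibly at random and in light of the earlier draws. Use the first draw that meets its criterion, and let $N$ be its index.*

*(b) Make a fixed number $N$ of draws, and use the first that minimizes a given seminorm of $\overline{\mathbf X}_T-\overline{\mathbf X}_C$.*

*If $\mathbb EN<\infty$, then*

$$P\big(|\hat\tau-\tau|>z\hat V^{1/2}\big)\le\alpha+C\varepsilon\,\mathbb EN .$$

*Proof.* First consider one complete randomization. Let $a$ be the centered version of $\mathbf y(1)$, so that $a_i^2\le h|a|^2$. Then

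$$(m-1)s_T^2=\frac{|a|^2}2+\frac12\sum_iw_ia_i^2-\frac1{4m}\Big(\sum_iw_ia_i\Big)^2 .$$

Apply (2) with $t^2=4\ell$ to both sums, and argue likewise for $s_C^2$. Since $\mathbb E\hat V\ge\sigma^2$ and $h\ge1/n$, we get $\hat V\ge(1-C\sqrt{h\ell})\sigma^2$ outside an event of probability $Ch$. Theorem 2.1 now gives, for every convex criterion,

$$P(\varphi=1,\ \text{the interval misses }\tau)\le\alpha p_a+C\varepsilon. \tag{3}$$

For (a), condition on everything preceding draw $s$. Then (3) gives $P(N=s,\text{ miss})\le\alpha P(N=s)+C\varepsilon P(N\ge s)$, and we sum over $s$.

For (b), condition on all draws except draw $s$. The event that draw $s$ is used is then a convex criterion, so we again apply (3) and sum. ∎

The analyst does not need to know the criteria. However, the criterion applied to a draw must not depend on that draw, since otherwise convexity would be no restriction.

## 3. Randomization distributions without normality

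Let $\xi_1,\xi_2,\dots$ be independent fair signs. We call $S=\sum_{i=1}^m\xi_iu_i$ a *standard sum* in $\mathbb R^k$ if

$$\sum_iu_iu_i^\top=I,\qquad |u_i|^2\le h\le1,\qquad m\le n .$$

In Sections 3.1 and 3.2 and the Appendix, $k,m,h$ refer to this definition, and $\ell,\varepsilon$ are given by (1). Note that $k/m\le h$. Multiplying $n$ or $h$ by a constant changes $\varepsilon$ by at most a constant factor.

For an index set $A$, write $S_A=\sum_{i\in A}\xi_iu_i$ and $\Sigma_A=\sum_{i\in A}u_iu_i^\top$. If $A$ is a uniformly random set of size $r$, the matrix Chernoff bounds [Tropp (2011), Theorem 2.2] give

$$P\Big(\Sigma_A\not\succeq\frac r{2m}I\Big)\le ke^{-r/(8mh)},\qquad P(\|\Sigma_A\|\ge t)\le ke^{-t/h}\ \text{ for }t\ge\frac{e^2r}m. \tag{4}$$

### 3.1. Log-concavity

The probability that a shifted normal vector lies in a convex set is a log-concave function of the shift [Prékopa (1973)]. Our main tool is a version of this fact for standard sums. Regard $\mathbb R^k$ as the subspace $\mathbb R^k\times\{0\}$ of $\mathbb R^{k+d}$, where $d\ge0$.

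**Theorem 3.1.** *Let $S$ be a standard sum in $\mathbb R^k$, and let $K\subset\mathbb R^{k+d}$ be convex. Let $X_0\in\mathbb R^{k+d}$ be independent of the signs and take finitely many values. There is a convex $\Phi:\mathbb R^{k+d}\to[0,\infty)$, which is $C\ell$-Lipschitz along $\mathbb R^k$, such that*

$$P(X_0+S\in K\mid X_0)\le e^{-\Phi(X_0)}\quad\text{and}\quad\mathbb Ee^{-\Phi(X_0)}\le P(X_0+S\in K)+C\varepsilon .$$

We prove Theorem 3.1 in the Appendix. It implies a Brunn–Minkowski inequality.

**Corollary 3.2.** *For a standard sum, nonempty convex sets $K_0,K_1$, and $0<s<1$,*

$$P\{S\in(1-s)K_0+sK_1\}\ge P(S\in K_0)^{1-s}P(S\in K_1)^s-C\varepsilon .$$

*Proof.* Let $K$ be the convex hull of $K_0\times\{0\}$ and $K_1\times\{1\}$, and let $X_0$ be uniform on $(0,0),(0,s),(0,1)$. The left side is at least $e^{-\Phi(0,s)}-C\varepsilon$. Now use the convexity of $\Phi$ and $e^{-\Phi(0,j)}\ge P(S\in K_j)$. ∎

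These conclusions hold in cases where $S$ is far from normal. Let the $k$ coordinates of $S$ be independent normalized sums of $q$ signs each, so that $m=kq$, $h=1/q$ and $\mathbb ES_j^4=3-2/q$. Consider the symmetric convex set $\{x:\sum_jx_j^4\le k(3-1/q)\}$. By Chebyshev's inequality, it has probability $1-O(q^2/k)$ for $S$ and probability $O(q^2/k)$ for a standard normal vector. Normal approximation therefore fails completely when $k\gg m^{2/3}$.

### 3.2. Separating one direction

We next show that convex sets cannot detect the dependence between one coordinate of $S$ and the others. The first step uses Stein's method and Gaussian interpolation.

**Lemma 3.3.** *Let $V=\sum\xi_iv_i$ and $Y=\sum\xi_ia_i$, where*

$$\sum v_iv_i^\top\preceq I,\qquad|v_i|^2,\ a_i^2\le h,\qquad \tfrac15\le\rho^2:=\sum a_i^2\le1,\qquad\Big|\sum a_iv_i\Big|\le2h^{1/2}.$$

*Let $f=e^{-\Phi}$, with $\Phi\ge0$ convex and $\lambda$-Lipschitz, $\lambda\ge1$. For every unit vector $\theta$,*

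$$|\mathbb Ef(V+Y\theta)-\mathbb Ef(V+\rho G\theta)|\le C\lambda^2h^{1/2}.$$

*Proof.* By mollification, assume $\Phi$ is smooth. For $0\le\omega\le\pi/2$, put $z_i=v_i+a_i\sin\omega\,\theta$ and $X=\sum\xi_iz_i+\rho G\cos\omega\,\theta$. Then $\sum z_iz_i^\top\preceq4I$ and $|z_i|\le2h^{1/2}$.

Condition on $G$. Let $g(t)=f(X+(t-\xi_i)z_i)$, and let $s_{i,\pm}$ be the values of $z_i^\top\nabla\Phi(X)$ at $\xi_i=\pm1$. After averaging over $\xi_i$, both $\xi_if(X)$ and $z_i^\top\nabla f(X)$ are averages of $g'$ on $[-1,1]$. They therefore differ by at most

$$\int_{-1}^1|g''|\le s_{i,+}-s_{i,-}+2(s_{i,+}^2+s_{i,-}^2).$$

Moreover, $\sum|a_i|\,\mathbb E(s_{i,+}^2+s_{i,-}^2)\le8\lambda^2h^{1/2}$, and

$$\sum|a_i|\,\mathbb E(s_{i,+}-s_{i,-})=2\,\mathbb E\Big[\nabla\Phi(X)^\top\sum|a_i|\xi_iz_i\Big]\le4\lambda h^{1/2}.$$

Since $\sum a_iz_i=\sum a_iv_i+\rho^2\sin\omega\,\theta$, it follows that

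$$\big|\mathbb E\{Yf(X)-\rho^2\sin\omega\ \theta^\top\nabla f(X)\mid G\}\big|\le C\lambda^2h^{1/2}.$$

Gaussian integration by parts gives

$$\frac d{d\omega}\mathbb Ef(X)=\rho^{-1}\,\mathbb E\big[G\{Yf(X)-\rho^2\sin\omega\ \theta^\top\nabla f(X)\}\big].$$

Integrating over $\omega$ completes the proof. ∎

**Theorem 3.4.** *Let $S$ be a standard sum and $\theta$ a unit vector. Put $Y=\theta^\top S$ and $V=S-Y\theta$, and let $Y^*$ be a copy of $Y$ independent of $S$. For every convex $K$,*

$$|P(S\in K)-P(V+Y^*\theta\in K)|\le C\varepsilon .$$

*Proof.* Put $a_i=\theta^\top u_i$ and $v_i=u_i-a_i\theta$, so that $\sum a_iv_i=0$. For a random set $A$ of size $\lfloor m/2\rfloor$, we have $\mathbb E|\sum_Aa_iv_i|^2\le h$. Together with (4), this gives a partition into sets $A,B$ with

$$\Sigma_A,\Sigma_B\succeq I/5,\qquad\Big|\sum_Aa_iv_i\Big|=\Big|\sum_Ba_iv_i\Big|\le2h^{1/2}.$$

Using fresh signs $\xi_i^*$, let $S_A^*=\sum_A(\xi_iv_i+\xi_i^*a_i\theta)$, and define $S_B^*$ likewise.

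After multiplication by $\Sigma_B^{-1/2}$, the sum $S_B$ is standard, with $5h$ in place of $h$. Apply Theorem 3.1 to it, taking the law of $X_0$ to be the equal mixture of those of $S_A$ and $S_A^*$, transformed in the same way. In the original coordinates we obtain a convex, $C\ell$-Lipschitz $\Phi\ge0$ with

$$|P(X+S_B\in K)-\mathbb Ee^{-\Phi(X)}|\le C\varepsilon\qquad\text{for }X=S_A\text{ and }X=S_A^* .$$

Lemma 3.3 applies to both $S_A$ and $S_A^*$, and compares them with the same random vector. Hence the two expectations differ by at most $C\ell^2h^{1/2}\le C\varepsilon$. We may thus replace $S_A+S_B$ by $S_A^*+S_B$.

The sum $S_A^*$ also has covariance between $I/5$ and $I$, and terms of squared norm at most $h$. Repeating the argument with $S_A^*$ in the role of $S_B$ replaces $S_B$ by $S_B^*$. ∎

**Corollary 3.5.** *Let $S$ be a standard sum, $\theta$ a unit vector, $K$ a convex set and $t>0$.*

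*(a) If $K=-K$, then*

$$P(S\in K,\ |\theta^\top S|>t)\le P(S\in K)P(|G|>t)+C\varepsilon .$$

*(b) If $K$ is invariant under translation along $\theta$, then for $b\perp\theta$ and $\rho\ge0$,*

$$P(S\in K,\ |(b+\rho\theta)^\top S|>t)\ge P(S\in K)P(\rho|G|>t)-C\varepsilon .$$

*Proof.* Each event is the difference of $K$ and a convex subset of $K$. By Theorem 3.4, we may replace $S$ by $V+Y^*\theta$. By the Berry–Esseen theorem, $Y^*$ and $G$ give each interval the same probability up to $Ch^{1/2}$.

For (b), condition on $V$. The claim follows because, among intervals of a given length, the centered one has the largest normal probability.

For (a), the function $f(s)=P(V+s\theta\in K)$ is even, and $V$ is a standard sum in $\theta^\perp$. Theorem 3.1 with $X_0=Y^*\theta$ gives a log-concave $g\le1$ such that $\mathbb E|f(Y^*)-g(Y^*)|\le C\varepsilon$. (If $k=1$, take $g=f$.) Replacing $g(s)$ by $\min\{g(s),g(-s)\}$ at most doubles the error and makes $g$ nonincreasing in $|s|$. Then

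$$\mathbb E[g(Y^*)1\{|Y^*|>t\}]\le\mathbb Eg(Y^*)\,P(|Y^*|>t),$$

which proves (a). ∎

### 3.3. From independent signs to equal groups

*Proof of Theorem 2.1.* Let $u_1^\top,\dots,u_n^\top$ be the rows of an orthonormal basis matrix for the centered span in Section 2.1. Then $\sum u_i=0$, $\sum u_iu_i^\top=I$ and $|u_i|^2\le h$. Put $S=\sum w_iu_i$. The covariate imbalance is linear in $S$, so acceptance means that $S$ lies in a symmetric convex set. Also $Z=a^\top S$ with $|a|^2=1-1/n$.

Form the random pairs by choosing a random half $A$ and a random bijection $\pi$ from $A$ to its complement $B$. Given the pairs,

$$S=\sum_{i\in A}\xi_i(u_i-u_{\pi(i)}).$$

Let $\Gamma$ be the conditional covariance matrix of $S$. We claim that

$$\mathbb E\|\Gamma-I\|\le C(h\log n)^{1/2}. \tag{5}$$

Let $s=\sum_Au_i$, and let $\tilde u_i$ be $u_i$ centered within its own half. Then

$$\Gamma-I=\frac{2ss^\top}m-\sum_{i\in A}H_{i\pi(i)},\qquad H_{ij}=\tilde u_i\tilde u_j^\top+\tilde u_j\tilde u_i^\top .$$

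The first term has expected norm at most $4h$. The array $(H_{ij})_{i\in A,j\in B}$ sums to zero and satisfies $\|H_{ij}\|\le8h$ and $m^{-1}\|\sum_{ij}H_{ij}^2\|\le8h$. For such an array, the combinatorial matrix Bernstein inequality [Mackey et al. (2014), Corollary 10.3] gives

$$P\Big(\Big\|\sum_iH_{i\pi(i)}\Big\|\ge t\ \Big|\ A\Big)\le2n\exp\{-ct^2/(h+ht)\}.$$

Integration proves (5).

Now fix a pairing with $\eta=\|\Gamma-I\|\le1/2$. The sum $\Gamma^{-1/2}S$ is standard, with $8h$ in place of $h$. The conditional variance of $Z$ is $1+O(\eta+1/n)$. Hence Corollary 3.5(a) gives the conditional version of the upper bound, with error $C(\varepsilon+\eta)$.

The residual variance of $Z$, after conditional linear regression on the covariate imbalance, is at least $(1-\eta)(1-1/n)(1-R^2)$. If $R^2<1$, take $\theta$ along this residual in the standardized coordinates. Translation along $\theta$ leaves the imbalance unchanged, so Corollary 3.5(b) gives the conditional lower bound with the same error. If $R^2=1$, the lower bound is trivial.

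Finally, average over pairings, using (5) and $P(\eta>1/2)\le2\mathbb E\eta$. ∎

## 4. Convex criteria that do harm

The first example shows that the error in Theorem 2.1 cannot be of smaller order than $h^{1/2}$.

**Theorem 4.1.** *For each $t>0$ there is $c_t>0$ with the following property. For all large even $n$ and all odd $q\le n/2$, there is an experiment with no treatment effect and $1/(2q)\le h\le2/q$, and a convex criterion, such that $p_a\ge c_th^{1/2}$ and $P(|Z|>t\mid\varphi=1)=1$.*

*Proof.* The first covariate is the indicator of a set $A$ of $q$ units. The second, which is also the outcome, equals $1$ on $\lfloor n/4\rfloor$ other units, $-1$ on as many more, and $0$ elsewhere. The centered covariates are orthogonal, and adding their leverages gives the stated range for $h$.

Let $D=\sum_Aw_i$. Accept when $D=1$ and $Z>t$, or when $D=-1$ and $Z<-t$. Because $D$ is odd, the convex hull of the accepted imbalances contains no rejected imbalance. This hull is symmetric, so the criterion is convex.

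Stirling's formula gives $P(D=1)\ge cq^{-1/2}$. Given $D=1$, the variable $Z$ is asymptotically standard normal, uniformly in $q$ [Hájek (1960)]. The bound on $p_a$ follows. ∎

The second example shows that $h\to0$ is not sufficient, even when $p_a$ is bounded away from zero.

**Theorem 4.2.** *Fix $t,\eta>0$ and $0<\gamma<\log2$. There is a sequence of experiments with no treatment effect, $k\sim\gamma n/\log n$ covariates and equal leverages $h\sim\gamma/\log n$, and of convex criteria, such that*

$$\liminf p_a>0,\qquad\liminf P(|Z|>t\mid\varphi=1)\ge1-\eta .$$

*Proof.* Choose $\beta\in(1/2,1)$ with $\log2+\beta\log\beta+(1-\beta)\log(1-\beta)=\gamma$, and fix $\mu>0$. For even $q\to\infty$, put $b=\lceil\beta q\rceil$ and take $\lceil\mu2^q/\binom qb\rceil$ blocks of $q$ units. Then $\log n\sim\gamma q$. The outcome is $1$ on half of each block and $-1$ on the other half. The covariates are the outcome and the block indicators. Every leverage equals $1/q$.

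Let $B_j$ be the number treated in block $j$. Let $N_+$ count the blocks with $B_j=b$, and $N_-$ those with $B_j=q-b$. Accept if $q-b\le B_j\le b$ for all $j$ and at least one of these holds:

$$N_+=0\text{ and }Z>t;\qquad N_-=0\text{ and }Z<-t;\qquad N_+=N_-=0 .$$

This rule is symmetric. To see that it is convex, suppose the imbalance of $\mathbf W$ is a convex combination, with positive weights, of accepted imbalances. Then $\mathbf W$ satisfies the bounds on the $B_j$. If some $B_j=b$ for $\mathbf W$, the same holds for every assignment in the combination. All of them then have $N_-=0$ and $Z<-t$, and hence so does $\mathbf W$. The case $N_->0$ is symmetric, and the case $N_+=N_-=0$ is accepted by definition.

On any fixed number $j$ of blocks, each assignment pattern has probability $2^{-jq}\{1+O(q^2/n)\}$. By factorial moments, $N_+$, $N_-$ and the number of blocks outside the bounds converge to independent Poisson variables. Their means are $\mu$, $\mu$ and $\nu=2\mu(1-\beta)/(2\beta-1)$.

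Given the $B_j$, the sum $\sum w_iy_i$ has independent centered block terms bounded by $q$. Its conditional variance divided by $n$ is at most $q/(q-1)$ and has mean tending to one, so it tends to one in probability. Thus $Z$ is asymptotically standard normal and independent of the three counts. Consequently,

$$\liminf p_a\ge e^{-\nu-\mu}P(G>t),\qquad\limsup P(\varphi=1,|Z|\le t)\le e^{-\nu-2\mu}.$$

Take $\mu$ large. ∎

In both examples $\hat V\le\{1+o(1)\}\sigma^2$, so taking $t>z$ destroys the coverage of the traditional interval.

## 5. Discussion

### 5.1. Other guarantees with many covariates

Dimension-free variance and tail bounds are available for specially constructed designs, such as the Gram–Schmidt walk [Harshaw et al. (2024)] and the Ising model of Guo, Spielman and Zhang (2026). Those results concern a design selected for its guarantees. Theorem 2.1 concerns ordinary rerandomization, with whatever convex criterion the experimenter happened to use.

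Discrete Brunn–Minkowski inequalities are known on the cube and on lattices [Ollivier and Villani (2012); Halikias, Klartag and Slomka (2021)]. They round the midpoints or enlarge the set that contains them. Such a change is not available here, because it may move an assignment across the boundary of the acceptance region. Corollary 3.2 leaves the set unchanged.

### 5.2. Extensions and limitations

For a bounded expected number of draws, $h\le(\log n)^{-5}$ suffices for asymptotically conservative inference, whereas $h$ of order $1/\log n$ does not. We have not determined the correct power of the logarithm, nor computed the constant $C$. The results do not address unequal groups. Particular criteria may also remain safe at acceptance probabilities far below $h^{1/2}$, although Theorem 4.1 shows that the class as a whole does not.

## 6. Conclusion

With equal groups, rerandomizing by any symmetric convex standard of mean balance leaves the traditional interval asymptotically conservative, provided $\varepsilon\,\mathbb EN\to0$. The standard need not be reported, and it may be revised between draws. The covariate imbalance need not be close to normal. Up to logarithmic factors, the largest leverage alone determines how many draws can safely be allowed.

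## Appendix

We prove Theorem 3.1 by averaging out the signs one at a time and restoring convexity after each step. The cost of restoring convexity is proportional to the squared Lipschitz constant. We therefore also halve that constant whenever doing so is cheap.

Put $\delta=h^{1/2}\log n$ and $X_A=X_0+S_A$. Let $\mathcal F_\lambda$ be the class of convex functions $\mathbb R^{k+d}\to[0,\infty)$ that are $\lambda$-Lipschitz along $\mathbb R^k$. For $\Phi\in\mathcal F_\lambda$, choose a subgradient at each point $z$, and let $p(z)$ be its component in $\mathbb R^k$. Then $|p|\le\lambda$. Write $F=e^{-\Phi/2}$, and define

$$M_i\Phi(z)=-\log\frac{e^{-\Phi(z+u_i)}+e^{-\Phi(z-u_i)}}2 .$$

Let $\Phi^{(i)}$ be the supremum of the affine minorants of $M_i\Phi$. Since $M_i\Phi$ is nonnegative and $\lambda$-Lipschitz along $\mathbb R^k$, we have $\Phi^{(i)}\in\mathcal F_\lambda$.

Given $z$ and $i$, subscripts $\pm$ denote values at $z\pm u_i$, and a bar denotes the average of the two values. Set

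$$s_\pm=u_i^\top p_\pm,\qquad\tilde F=\Big(\frac{F_+^2+F_-^2}2\Big)^{1/2},\qquad J=1-\frac{\bar F}{\tilde F},$$

$$D=D_i^\Phi(z)=(2-F_+)\,s_+|s_+|-(2-F_-)\,s_-|s_-| .$$

**Lemma A.1.** *For every $z$ and $i$,*

$$0\le e^{-\Phi^{(i)}(z)}-e^{-M_i\Phi(z)}\le D, \tag{6}$$

$$F_\pm s_\pm^2\le128\,(F_\pm J+D). \tag{7}$$

*Proof.* Convexity gives $s_-\le s_+$. Replacing $u_i$ by $-u_i$ if necessary, assume $s_+\ge|s_-|$. If $s_-\le0$, then $D\ge s_+^2+s_-^2$. If $s_->0$, then $F_+\le F_-e^{-s_-}$ and

$$D=(2-F_+)(s_+^2-s_-^2)+(F_--F_+)s_-^2. \tag{8}$$

In both cases $D\ge(s_+-s_-)^2/2$.

To prove (6), write the supporting affine functions at $z\pm u_i$ as $L\pm H$. The increments of $L$ and $H$ along $u_i$ are $a=(s_++s_-)/2$ and $b=(s_+-s_-)/2$. We have $\Phi\ge L+|H|$, with equality at $z\pm u_i$. Also $|H(z)|\le b$, because $H(z+u_i)\ge0\ge H(z-u_i)$. Hence $M_i\Phi\ge L+g\circ H$ everywhere, with equality at $z$, where

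$$g(t)=-\log\frac{e^{-a-|t+b|}+e^{a-|t-b|}}2 .$$

The function $g$ has slope $-1$ to the left of $-b$ and slope $1$ to the right of $b$. In between it equals $b-\log\cosh(a+t)$, so there $|g'|<1$ and $-1\le g''\le0$. The line $g_0$ through its values at $\pm b$ therefore lies below $g$ everywhere, and within $b^2/2$ of $g$ on $[-b,b]$. (If $b=0$, take $g_0$ constant.) The affine minorant $L+g_0\circ H$ shows that $0\le M_i\Phi(z)-\Phi^{(i)}(z)\le b^2/2\le D$. This implies (6).

To prove (7), distinguish three cases.

- If $s_-\le s_+/2$, then $s_\pm^2\le4(s_+-s_-)^2\le8D$.
- If $s_->s_+/2$ and $s_-\ge1$, then (8) gives $D\ge F_-s_-^2/2\ge F_\pm s_\pm^2/8$.
- If $s_+/2<s_-<1$, then
$$J\ge\frac{(F_--F_+)^2}{8\tilde F^2}\ge\frac{(1-e^{-s_-})^2}8\ge\frac{s_-^2}{32}\ge\frac{s_\pm^2}{128}.\qquad∎$$

The next lemma sums over the edges of the cube of signs. Related edge arguments give boundary estimates for polytopes in O'Donnell, Servedio and Tan (2022) and Chernozhukov et al. (2026).

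**Lemma A.2.** *For $\Phi\in\mathcal F_\lambda$ and any index set $A$,*

$$\sum_{i\in A}\mathbb ED_i^\Phi(X_{A\setminus i})\le C\delta\lambda^2\|\Sigma_A\|^{1/2}.$$

*Proof.* Put $\psi(s)=s|s|$. The left side equals

$$2\,\mathbb E\Big[\{2-F(X_A)\}\sum_{i\in A}\xi_i\psi(u_i^\top p(X_A))\Big]\le4\lambda^2\,\mathbb E\sup_{|v|\le1}\sum_{i\in A}\xi_i\psi(u_i^\top v).$$

Because $k,|A|\le n$, Lemma 2.6 of Lee (2023) gives, for every $1$-Lipschitz $g:\mathbb R\to\mathbb R$,

$$\mathbb E\sup_{|v|\le1}\sum_{i\in A}\xi_i\,g(u_i^\top v)^2\le C\log n\ \max_i|u_i|\ \sup_{|v|\le1}\Big\{\sum_{i\in A}g(u_i^\top v)^2\Big\}^{1/2}.$$

Apply this to the two terms of $\psi(s)=\max(s,0)^2-\max(-s,0)^2$, using the symmetry of the signs. ∎

We now measure the cost of halving the Lipschitz constant. For $\Phi\in\mathcal F_\lambda$, let $\Psi$ be the largest member of $\mathcal F_{\lambda/2}$ below $\Phi$. Then $\Psi\ge\Phi/2$, and $\Psi=\Phi$ wherever $|p|\le\lambda/2$. Define

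$$\Delta=e^{-\Psi}-e^{-\Phi},\qquad Q=\Delta\,(\Delta/F)^{1/\ell},\qquad\mathcal E(\Phi,A)=\mathbb EQ(X_A).$$

These satisfy

$$0\le Q\le\Delta\le F,\qquad\Delta\le eQ+e^{-\ell},\qquad Q>0\ \Rightarrow\ |p|>\lambda/2. \tag{9}$$

The middle inequality follows by considering whether $\Delta/F\ge e^{-\ell}$. The next lemma shows that averaging makes $\mathcal E$ decay geometrically, down to the level $\delta\ell$.

**Lemma A.3.** *There are absolute constants $c_1>0$ and $C_1\ge1$ such that, if $\Phi\in\mathcal F_\lambda$, $|A|\ge m/2$ and $\Sigma_A\succeq I/4$, then*

$$\frac1{|A|}\sum_{i\in A}\mathcal E(\Phi^{(i)},A\setminus i)\le\mathcal E(\Phi,A)-\kappa\{\mathcal E(\Phi,A)-C_1\delta\ell\},\qquad\kappa=\frac{c_1\lambda^2}{\ell m}.$$

*Proof.* Fix $i$ and $z$. Use a star for quantities built from $\Phi^{(i)}$ at the same level $\lambda$ and evaluated at $z$. The function $\Psi^{(i)}$ belongs to $\mathcal F_{\lambda/2}$ and lies below $\Phi^{(i)}$. Hence (6), applied to $\Psi$, gives

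$$\Delta^*\le e^{-\Psi^{(i)}(z)}-e^{-M_i\Phi(z)}\le\bar\Delta+D_i^\Psi .$$

Also $F^*\ge\tilde F\ge\bar F\ge\bar\Delta$ and $F^*\ge\Delta^*$. The map $(t,f)\mapsto t(t/f)^{1/\ell}$ is jointly convex and decreasing in $f$. It is increasing and $2$-Lipschitz in $t\in[0,f]$. Therefore

$$Q^*\le\bar\Delta(\bar\Delta/\bar F)^{1/\ell}(1-J)^{1/\ell}+2D_i^\Psi\le\bar Q(1-J/\ell)+2D_i^\Psi .$$

Multiplying (7) by $Q_\pm/F_\pm\le1$ gives $Q_\pm J\ge Q_\pm s_\pm^2/128-D_i^\Phi$. Set $z=X_{A\setminus i}$, take expectations and sum over $i$. By Lemma A.2,

$$\sum_{i\in A}\mathcal E(\Phi^{(i)},A\setminus i)\le|A|\,\mathcal E(\Phi,A)-\frac{\mathbb E\big[(Q\,p^\top\Sigma_Ap)(X_A)\big]}{128\,\ell}+C\delta\lambda^2 .$$

By (9), the remaining expectation is at least $\lambda^2\mathcal E(\Phi,A)/16$. Divide by $|A|\in[m/2,m]$. ∎

*Proof of Theorem 3.1.* Write $X=X_0+S$. Replace $K$ by the convex hull of the finitely many possible values of $X$ that lie in $K$. If there are none, the constant $\Phi=\ell$ works.

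*Step 1: the starting function.* Let $\Omega(z)$ be the distance from $z$ to $K$ in the norm $|z_1|+\Lambda|z_2|$ on $\mathbb R^k\times\mathbb R^d$. Take $\Lambda$ so large that every possible value of $X$ outside $K$ has Euclidean distance more than $1/\Lambda$ from $K$.

If $0<\Omega(X)\le1$, a nearest point of $K$ must then differ from $X$ in its $\mathbb R^k$ component. So every subgradient of $\Omega$ at $X$ has an $\mathbb R^k$ component of norm one. Apply (7) and Lemma A.2 to $m\Omega\in\mathcal F_m$. This gives

$$e^{-1/2}m^2\,P\{0<\Omega(X)\le1/m\}\le\mathbb E[F(X)|p(X)|^2]\le C(m+\delta m^2).$$

Since $1/m\le h\le\delta$, the function $\Phi=m^2\Omega\in\mathcal F_{m^2}$ satisfies $e^{-\Phi}\ge1_K$ and

$$\mathbb Ee^{-\Phi(X)}\le P(X\in K)+C\delta. \tag{10}$$

*Step 2: the construction.* Start from this $\Phi$, with $\lambda=m^2$ and $A=\{1,\dots,m\}$. Order the indices uniformly at random, independently of everything else. We use two operations.

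- A *deletion* takes the next index $i$ and replaces $(\Phi,A)$ by $(\Phi^{(i)},A\setminus i)$.
- A *halving* replaces $(\Phi,\lambda)$ by $(\Psi,\lambda/2)$.

For every fixed order, both operations preserve the inequality

$$e^{-\Phi(X_A)}\ge P\{X\in K\mid X_0,(\xi_i)_{i\in A}\}. \tag{11}$$

Let $\bar{\mathcal E}$ be the mean, over the random order, of $\mathcal E(\Phi,A)1\{\Sigma_A\succeq I/4\}$. While $\lambda>C_2\ell$, halve if $\bar{\mathcal E}\le2C_1\delta\ell$, and delete otherwise. Once $\lambda\le C_2\ell$, delete all remaining indices. This schedule is nonrandom. Thus $A$ is always a uniform subset of its size, and the next index is uniform in $A$ given the past.

Consider a deletion made while $\lambda>C_2\ell$ and $|A|\ge m/2$. The indicator in $\bar{\mathcal E}$ can only decrease. By Lemma A.3, the deletion multiplies $\bar{\mathcal E}$ by less than $1-\kappa/2$, which forces $\kappa<2$. Since $\bar{\mathcal E}\le1$ and $2C_1\delta\ell\ge e^{-\ell}$, the number of such deletions at level $\lambda$ is at most

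$$1+\frac{2\ell}\kappa\le\frac{4\ell}\kappa=\frac{4\ell^2m}{c_1\lambda^2}. \tag{12}$$

For a large absolute constant $C_2$, the sum of (12) over the levels is at most $m/4$. Hence $|A|\ge m/2$ does hold for as long as $\lambda>C_2\ell$.

*Step 3: the total error.* We bound the increase in $\mathbb Ee^{-\Phi(X_A)}$ caused by each operation, averaged over the order. By (9) and (4), a halving costs at most

$$e\bar{\mathcal E}+e^{-\ell}+ke^{-1/(16h)}\le C\delta\ell .$$

By (6) and Lemma A.2, a deletion costs at most

$$C\delta\lambda^2\,\mathbb E\|\Sigma_A\|^{1/2}/|A| .$$

By (12), the deletions at any one level $\lambda>C_2\ell$ therefore cost at most $C\delta\ell^2$ in total. There are at most $C\log n$ levels.

For the final deletions, (4) gives $\mathbb E\|\Sigma_A\|\le C(|A|/m+h\log n)$. Their total cost is at most

$$C\delta\ell^2\sum_{r=1}^m\frac{(r/m+h\log n)^{1/2}}r\le C\delta\ell^2\{1+h^{1/2}(\log n)^{3/2}\}\le C\delta\ell^2 .$$

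Together with (10), the average total error is at most $C\delta\ell^2\log n=C\varepsilon$. Some order achieves this bound. For that order, the final function belongs to $\mathcal F_{C_2\ell}$ and satisfies (11) with $A=\varnothing$. ∎
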